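# The Sharp Small-Noise Exponent for Dissipative Random Effects Models driven by Weighted Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equation $dX(t)=S(X(t),\psi)\,dt+\varepsilon\,dB_{a,b}(t)$ in $\mathbb R^d$ on a fixed time interval, where $B_{a,b}$ is a weighted fractional Brownian motion and $\psi\in(0,1)$ is a random effect. The drift is known, grows polynomially and is dissipative for the $\ell^q$ norm, $1<q\le2$. No Lipschitz bound is imposed. For $d=1$ and $b>0$, Ennaji, El Maroufy and El Omari bounded the root mean square distance between $X$ and its noiseless limit by $C\varepsilon^{1/2}$. We show that the best exponent is $1$ for $d=1$, and $\min(1,\gamma)$ for $d\ge2$, where
$$\gamma=\frac{2(q-1)}{q(1-b)}.$$
Our bounds match up to constants, except for a logarithmic factor when $\gamma=1$ and $q<2$. When $d\ge2$ and $\gamma<1$, the slower rate also limits inference. If the noiseless terminal states separate the effects linearly, then $\psi$ can be estimated with squared risk $\mathcal O(\varepsilon^{2\gamma})$, and its $\delta$-smooth density, from $n$ subjects, with risk $\mathcal O(n^{-2\delta/(2\delta+1)}+\varepsilon^{2\gamma\delta})$. We construct a single smooth drift for which no estimator improves on these rates, even from continuous observations. The lower bound for the density assumes $\log n\le\varepsilon^{-(1-\gamma)/2}$.

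**Keywords** Weighted fractional Brownian motion, Dissipative drift, Random effect, Noise-induced drift, Minimax lower bound

**AMS 2010 subject classifications** 60G22, 60H10, 62G07, 62C20

## 1. Introduction

Stochastic differential equations with random effects describe subjects that follow the same dynamics with different parameters. The density of these parameters is usually estimated in two stages: each effect is estimated from its own path, and the estimates are then smoothed. This was done for Brownian noise in [2, 3], for fractional noise in [4, 5], and for small fractional noise in [6].

Ennaji, El Maroufy and El Omari [1] treated nonlinear scalar drifts and the weighted fractional Brownian motion (wfBm) with $b>0$. Their analysis rests on the estimate
$$\sup_{t\le T}\mathbb E|X(t)-x(t)|^2\le C\varepsilon, \tag{1}$$
where $x$ is the noiseless solution [1, Lemma 2]. It uses only dissipativity and polynomial growth. Under further conditions, (1) leads to the squared risk $\mathcal O(\varepsilon)$ for the effects and $\mathcal O(\varepsilon^{2\delta/(2\delta+3)})$ for their density. Multidimensional models and other noises are proposed there as the next step.

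We ask how far (1) can be improved under its own hypotheses. Gronwall's lemma would give $\varepsilon^2$, but at the cost of a Lipschitz constant. With random effects this matters, because the Lipschitz constant need not be bounded over the population.

In dimension one the answer is indeed $\varepsilon^2$, and for $b\ge0$ we find the best constant. In higher dimension, dissipativity depends on the choice of a norm, and $\ell^q$ norms are standard in contraction theory [7]. Writing $H=(1+b)/2$, we find a transition at $qH=1$. Above it the order is still $\varepsilon^2$. Below it the exact order is $\varepsilon^{2\gamma}$, with $\gamma=(1-1/q)/(1-H)<1$. For the Euclidean norm the transition is at $H=1/2$. For every $b$, the bound (1) is sharp when $d\ge2$ and $q=4/(3+b)$, and it fails for smaller $q$.

The loss arises because a dissipative drift can convert the oscillations of one coordinate into a steady force on another. This force can keep the noisy path out of the region where the drift distinguishes nearby effects. We use this to prove matching minimax lower bounds.

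The closest earlier results are the following. Pham, Tabareau and Slotine [8] proved the optimal $\varepsilon^2$ bound for Brownian noise and Euclidean contraction. Aminzare [9] studies contraction of stochastic equations in general norms. Sharifnassab and Golestani [10] showed that a convex gradient flow in $\mathbb R^3$ can have unbounded sensitivity to a suitably designed deterministic perturbation. We know of no earlier determination of the exponent for fractional noise or for $\ell^q$ norms, and of no statistical lower bound of this kind.

Several ideas are borrowed. The conversion of fluctuations into directed motion is the ratchet effect [11]. The scale $\varepsilon^{1/(1-H)}$, at which a bounded drift balances the noise, appears in the zero-noise analysis of Gassiat and Mądry [12]. Our bias correction is a form of the iterated bootstrap [13].

Section 2 collects properties of the wfBm, Section 3 states the results, and Section 4 constructs the extremal drift. Section 5 concludes. All proofs are in the Appendix.

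We write $|z|$ for the $\ell^q$ norm of $z\in\mathbb R^d$, and $J(z)=(|z_i|^{q-1}\operatorname{sgn}z_i)_{i\le d}$ for the gradient of $|z|^q/q$. The $\mathbb L^2$ and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a path $k$, we set $\operatorname{osc}k=\sup_{s,t\le T}|k(t)-k(s)|$ and $\Delta_{[s,t]}k=k(t)-k(s)$. The positive constants $c,C$ may depend on the fixed parameters of the model and on the constants in the hypotheses. They never depend on $\varepsilon$, $n$ or the value of the effect, and they depend on the drift only through the hypotheses.

## 2. Weighted fractional Brownian motion

Fix $T>0$, $a>-1$ and $|b|<1\wedge(1+a)$. Put $H=(1+b)/2$ and $\mu(dv)=v^a\,dv$. The wfBm $B=B_{a,b}$ of [14] is the centered Gaussian process with
$$\mathbb E B(s)B(t)=\int_0^{s\wedge t}\big((t-v)^b+(s-v)^b\big)\,\mu(dv).$$
For $a=0$ it is a multiple of the fractional Brownian motion with Hurst index $H$. We use four facts. The first three follow from the covariance.

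(i) For $I=[s,t]$, we have $\mathbb E(\Delta_IB)^2=2\int_I(t-v)^b\mu(dv)\asymp|I|^b\mu(I)$, as one sees by splitting $I$ at its midpoint. Hence $B$ has a continuous version, and $\|B\|_\infty$ has Gaussian tails.

(ii) For $s<t\le s'<t'$, the covariance of $\Delta_{[s,t]}B$ and $\Delta_{[s',t']}B$ is $\int_s^t((t'-v)^b-(s'-v)^b)\mu(dv)$. It has the sign of $b$.

(iii) If $b>0$, then $\mathbb E\,\Delta_IB\,\Delta_{I'}B=\iint_{I\times I'}\phi$, where $\phi(s,t)=b(s\wedge t)^a|t-s|^{b-1}$.

(iv) Let $\|\cdot\|_{\rm CM}$ be the Cameron–Martin norm. If a continuous functional $\Gamma$ satisfies $|\Gamma(\omega+k)-\Gamma(\omega)|\le\Lambda\|k\|_{\rm CM}$, then $\operatorname{Var}\Gamma(B)\le\Lambda^2$ and $\mathbb P(\Gamma(B)\le\mathbb E\Gamma(B)-x)\le e^{-cx^2/\Lambda^2}$ for $x>0$. These are the Gaussian Poincaré and concentration inequalities [15].

Let $B_N$ be the linear interpolation of $B$ on the grid of mesh $T2^{-N}$.

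**Lemma 1.**

(a) *For consecutive intervals $I_1,I_2,\dots\subset[0,T]$ of length $\tau$,*
$$\sum_{j,j'}|\mathbb E\,\Delta_{I_j}B\,\Delta_{I_{j'}}B|\le C\tau^{b\wedge0},\qquad\sum_j|\Delta_{I_j}k|\le C\tau^{(b\wedge0)/2}\|k\|_{\rm CM}.$$

(b) *We have $\mathbb E\|B-B_N\|^2\le C(T2^{-N})^{2H}$.*

(c) *If $b>0$ and $0<h\le T/2$, then $\int_0^T\!\int_0^{T-h}|\phi(s,t+h)-\phi(s,t)|\,dt\,ds\le Ch^b$.*

## 3. Main results

From now on $B=(B^1,\dots,B^d)$ has independent wfBm coordinates, $1<q\le2$ and $\varepsilon\in(0,1]$. For $u\in(0,1)$ and $t\le T$, let
$$X_u(t)=\int_0^tS(X_u(s),u)\,ds+\varepsilon B(t),\qquad x_u(t)=\int_0^tS(x_u(s),u)\,ds. \tag{2}$$
A subject is a path $X_\psi$, where $\psi$ is independent of $B$ and has density $f$. We observe $n$ independent subjects. The Borel function $S$ and the parameters $a,b,\varepsilon$ are known.

- $\mathbf H_1$ **(Dissipativity).** $S$ is continuously differentiable in $z$, and for some $M>0$ and all $z,z',u$,
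$$\langle J(z-z'),S(z,u)-S(z',u)\rangle\le-M|z-z'|^q.$$
- $\mathbf H_2$ **(Polynomial growth).** $|S(z,u)|\le L(1+|z|^p)$ for some $L>0$ and $p\ge1$.

For $d=1$, whatever $q$ is, these are the first two hypotheses of [1] for effects in $(0,1)$.

### 3.1. Distance to the limiting solution

Fix $u$. For a continuous path $\omega$ with $\omega(0)=0$, let $\Phi(\omega)$ solve $X=\int_0^\cdot S(X,u)\,ds+\omega$. Thus $X_u=\Phi(\varepsilon B)$ and $x_u=\Phi(0)$.

**Lemma 2.** *Under $\mathbf H_1$ and $\mathbf H_2$, $\Phi$ is well defined. Let $e=\omega-\omega'$.*

(a) *If $e$ is Lipschitz, then $|\Phi_t(\omega)-\Phi_t(\omega')|\le\int_0^te^{-M(t-s)}|\dot e(s)|\,ds$.*

(b) *In general, $|\Phi_t(\omega)-\Phi_t(\omega')|\le|e(t)|+C(1+\|\omega\|_\infty+\|\omega'\|_\infty)^{p^2}\|e\|^{1-1/q}$.*

(c) *If $d=1$, then $|\Phi_t(\omega)-\Phi_t(0)|\le\operatorname{osc}\omega$.*

The next lemma replaces Itô's formula. It involves no derivative of $S$ or of $J$.

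**Lemma 3.** *Assume $\mathbf H_1$ and $\mathbf H_2$. Let $U=\Phi(\varepsilon B_N)-\Phi(0)$, and let $\xi$ be a linear functional of $B_N^i$. Then*
$$|\mathbb E\,J_i(U(t))\,\xi|\le(2\operatorname{Var}\xi)^{1-q/2}\Big(\varepsilon\int_0^te^{-M(t-s)}|\mathbb E\,\xi\dot B_N^i(s)|\,ds\Big)^{q-1}.$$

Put $\gamma=(1-1/q)/(1-H)$, so that $\gamma<1$ if and only if $qH<1$. Define
$$r_\varepsilon=\begin{cases}\varepsilon^\gamma&\text{if }d\ge2,\ \gamma<1,\\ \varepsilon\log^{1/q}(\mathrm e/\varepsilon)&\text{if }d\ge2,\ \gamma=1,\ q<2,\\ \varepsilon&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Under $\mathbf H_1$ and $\mathbf H_2$,*
$$\sup_{u}\,\sup_{t\le T}\,\mathbb E|X_u(t)-x_u(t)|^2\le Cr_\varepsilon^2. \tag{3}$$
*If $q=2$ and $b\ge0$, then moreover*
$$\mathbb E|X_u(t)-x_u(t)|^2\le\varepsilon^2\,\mathbb E\Big|\int_0^te^{-M(t-s)}dB(s)\Big|^2, \tag{4}$$
*with equality for the Langevin drifts $S(z,u)=-Mz+S(0,u)$.*

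The Langevin drifts also show that the left side of (3) can always be of order $\varepsilon^2$. Since (4) does not involve $L$, it extends to unbounded effects. It is therefore the optimal form of (1) in the setting of [1].

### 3.2. Estimation of the random effects and of their density

We require the noiseless model to identify the effect.

- $\mathbf H_3$ **(Separation).** $|x_u(T)-x_v(T)|\ge m|u-v|$ for some $m>0$ and all $u,v$.

Choose $v_1,v_2,\dots$ such that the points $x_{v_j}(T)$ are dense in $\{x_v(T):0<v<1\}$. Let $\widehat\psi(X)$ be the first $v_j$ for which
$$|X(T)-x_{v_j}(T)|\le\inf_v|X(T)-x_v(T)|+\varepsilon.$$

Let $\delta>0$ and let $l$ be the greatest integer strictly less than $\delta$. Denote by $\mathcal F(\delta,R)$ the set of densities on $\mathbb R$ that vanish outside $(0,1)$ and satisfy the Nikol'ski condition $\|f^{(l)}(\cdot+t)-f^{(l)}\|\le R|t|^{\delta-l}$ for all $t$.

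Take a Lipschitz kernel $G$ supported in $[-1,1]$, with $\int G=1$ and $\int y^jG(y)\,dy=0$ for $1\le j\le l$. Put $G_h=h^{-1}G(\cdot/h)$. Let $\widehat f_h$ be the average of $G_h(\cdot-\widehat\psi(X))$ over the $n$ subjects. Let $D_h$ be the integral operator on $\mathbb L^2(\mathbb R)$ with the known kernel
$$D_h(y,u)=\mathbb 1_{(0,1)}(u)\,\mathbb E\big[G_h(y-\widehat\psi(X_u))-G_h(y-u)\big].$$

**Theorem 2.** *Under $\mathbf H_1$–$\mathbf H_3$, we have $\sup_u\mathbb E|\widehat\psi(X_u)-u|^2\le Cr_\varepsilon^2$. For a suitable constant $C_*$ and $h=n^{-1/(2\delta+1)}\vee C_*r_\varepsilon$, the estimator $\check f=(\mathrm{Id}+D_h)^{-1}\widehat f_h$ is well defined, and*
$$\sup_{f\in\mathcal F(\delta,R)}\mathbb E\|\check f-f\|^2\le C\big(n^{-2\delta/(2\delta+1)}+r_\varepsilon^{2\delta}\big).$$

### 3.3. Lower bounds

**Theorem 3.** *Let $d\ge2$, $\gamma<1$ and $M>0$. There is a drift $S^*\in C^\infty(\mathbb R^d\times(0,1))$, independent of $\varepsilon$ and $n$, which satisfies $\mathbf H_1$ with this $M$, $\mathbf H_2$ with $p=1$, and $\mathbf H_3$ with $m=1/2$. For this drift and all sufficiently small $\varepsilon$, the following hold.*

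(a) *We have $\sup_u\mathbb E|X_u(T)-x_u(T)|^2\ge c\varepsilon^{2\gamma}$. If $\psi$ is uniform on $(0,1)$, then*
$$\mathbb E|X_\psi(T)-x_\psi(T)|^2\ge c\varepsilon^{2\gamma}/\log^2(1/\varepsilon).$$

(b) *Every estimator $\widetilde\psi$ based on the whole path satisfies $\sup_u\mathbb E|\widetilde\psi(X_u)-u|^2\ge c\varepsilon^{2\gamma}$.*

(c) *Let $R\ge R_0(\delta)$ and $\log n\le\varepsilon^{-(1-\gamma)/2}$. Every estimator $\widetilde f$ based on the $n$ whole paths satisfies*
$$\sup_{f\in\mathcal F(\delta,R)}\mathbb E\|\widetilde f-f\|^2\ge c\big(n^{-2\delta/(2\delta+1)}+\varepsilon^{2\gamma\delta}\big).$$

Theorems 2 and 3 give the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 3(c), the minimax risk for $f$ in the model $S^*$ is of exact order $n^{-2\delta/(2\delta+1)}+\varepsilon^{2\gamma\delta}$. In this range, the rate for directly observed effects is attainable if and only if $\varepsilon=\mathcal O(n^{-1/(\gamma(2\delta+1))})$.*

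### 3.4. Special cases

*The scalar model.* Let $d=1$. Suppose that $S$ is $K$-Lipschitz in $z$ and satisfies the monotonicity condition (12) of [1], namely
$$(u-v)(S(z,u)-S(z,v))\le-M_2|u-v|^2\quad\text{for all }z,u,v. \tag{5}$$
For $u<v$, the difference $y=x_u-x_v$ is nonnegative and $\dot y\ge-Ky+M_2(v-u)$. So $\mathbf H_3$ holds, and Theorem 2 applies with $r_\varepsilon=\varepsilon$.

*The Euclidean norm.* For $d\ge2$ and $q=2$, the worst mean square distance is of order $\varepsilon^{\min\{2,\,1/(1-H)\}}$. This exponent tends to $1$ as $H\downarrow0$. Thus the exponent in (1) is the best one that is valid for all wfBm.

*Brownian noise.* For $a=b=0$ and $d\ge2$, the order is $\varepsilon^{4(1-1/q)}$. The $\varepsilon^2$ bound of [8] therefore fails for every $q<2$.

**Remark 1.** Parts (b) and (c) of Theorem 3 concern identification through the noiseless model, as in $\mathbf H_3$. They do not hold under the stronger requirement that one coordinate $S_1$ satisfy (5) at every point $z$. In that case, nearly minimizing $|X^1(T)-\int_0^TS_1(X(t),v)\,dt|$ over $v$ estimates the effect with an error of order $\varepsilon$.

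## 4. The extremal drift

Throughout this section $d\ge2$, $\gamma<1$ and $\lambda=(M+1)\vee(16/T)$. The first ingredient is a coordinate that the noise keeps away from the center of a narrow well.

**Lemma 4.** *There is $c_0>0$ with the following property. Let $\varepsilon$ be small enough, let $0<w\le\varepsilon^{1/(1-H)}$, and let*
$$dZ=-\big(MZ+\tanh(Z/w)\big)dt+\varepsilon\,dB^2,\qquad Z(0)=0.$$
*With probability at least $1-Ce^{-c/\varepsilon}$, we have $\int_I\tanh^2(Z(t)/w)\,dt\ge c_0$ for every interval $I\subset[0,T]$ of length at least $1/(8\lambda)$.*

We let the width of the well depend on the effect. Put $A_k=[1-\frac1{2k},1-\frac1{2k+1}]$ for $k\ge1$. Choose a smooth nonincreasing function $w:(0,1)\to(0,1]$ equal to $2^{-k}$ on $A_k$, and set
$$\rho=w^{1-1/q},\qquad\eta=c_1\rho,\qquad c_1=\frac1{16}\wedge\frac{c_0}{9\lambda T}.$$
Write $\eta_k$ for the value of $\eta$ on $A_k$.

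The second ingredient is a smooth staircase. Place in $A_k$ a family of $K_k=\lfloor|A_k|/\eta_k\rfloor$ non-overlapping intervals $[u_{kj},u_{kj}+\eta_k]$. Take $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$, $\beta'\ge-1$, and $\beta'=-1$ on $[\frac12,\frac34]$. Define
$$\sigma(u)=u+\sum_{k,j}\eta_k\,\beta\big((u-u_{kj})/\eta_k\big).$$
Then $\sigma$ is smooth and nondecreasing, and $0\le\sigma(u)-u\le\eta(u)$. It is constant on each *cell* $C_{kj}=u_{kj}+\eta_k[\frac12,\frac34]$.

Finally, let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $w,\rho,\eta,\sigma$ evaluated at $u$, put $\zeta=(\sigma-y)/\eta$ and
$$g(y,u)=\lambda\big[u-y+(\sigma-u)\,\theta(\zeta-2)+\theta(\zeta-4)\big].$$
The drift is
$$\begin{aligned}S_1^*(z,u)&=g(z_1,u)-\tfrac12\rho\tanh^2(z_2/w),\\ S_2^*(z,u)&=-Mz_2-\tanh(z_2/w),\\ S_i^*(z,u)&=-Mz_i,\qquad i\ge3.\end{aligned} \tag{6}$$

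For $y\ge\sigma-2\eta$, the function $g$ is the Langevin drift $\lambda(u-y)$. For $y\le\sigma-3\eta$, it depends on $u$ only through $\sigma$ and $\eta$. The next two lemmas show that the noiseless path enters the first region, while the noisy path remains in the second.

**Lemma 5.** *$S^*$ satisfies $\mathbf H_1$, $\mathbf H_2$ with $p=1$, and $\mathbf H_3$ with $m=1/2$. Moreover, $x_u^1(t)\ge\sigma(u)-2\eta(u)$ for $T/4\le t\le T$.*

**Lemma 6.** *For small $\varepsilon$, let $k$ be the integer with $\frac12\varepsilon^{1/(1-H)}<2^{-k}\le\varepsilon^{1/(1-H)}$. There is an event $\Omega_\varepsilon$ with*
$$\pi_\varepsilon:=1-\mathbb P(\Omega_\varepsilon)\le C\exp(-c\varepsilon^{-(1-\gamma)})$$
*on which $\max_{t\le T}X_u^1(t)<\sigma(u)-3\eta_k$ for all $u\in A_k$. On this event, $X_u=X_v$ whenever $u$ and $v$ lie in the same cell $C_{kj}$.*

## 5. Conclusion

Under dissipativity and polynomial growth, the best small-noise exponent is $1$ in dimension one and $1\wedge\gamma$ in higher dimension. It does not depend on the weight parameter $a$. When $d\ge2$ and $\gamma<1$, the same exponent gives the worst-case minimax rates under $\mathbf H_1$–$\mathbf H_3$, and one smooth drift attains them.

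We have not decided whether a logarithmic factor is needed when $\gamma=1$ and $q<2$. We have also not determined the risk for the density when $n$ exceeds the range of Theorem 3(c).

## Appendix

**Proof of Lemma 1.** (a) If $b\ge0$, all terms of the double sum are nonnegative by (ii). The sum is then the variance of one increment, which is bounded. If $b<0$, the off-diagonal covariances are nonpositive and the sum of all covariances is nonnegative. The sum of absolute values is therefore at most $2\sum_j\mathbb E(\Delta_{I_j}B)^2\le C\tau^b\mu([0,T])$, by (i).

For the second inequality, write $k(t)=\mathbb E[B(t)Y]$ with $\mathbb EY^2=\|k\|_{\rm CM}^2$. For suitable signs, $\sum_j|\Delta_{I_j}k|=\mathbb E[Y\sum_j\pm\Delta_{I_j}B]$. The Cauchy–Schwarz inequality and the first bound finish the proof.

(b) On a grid interval $I=[s,s+\tau]$, we have $|B(t)-B_N(t)|\le|\Delta_{[s,t]}B|+|\Delta_IB|$. By (i), the second moment is at most $C((t-s)^b+\tau^b)\mu(I)$. Integrate over $t\in I$ and sum over $I$.

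(c) Put $\kappa(x)=bx^{b-1}\mathbb 1_{x>0}$. Then $\phi(s,t)=s^a\kappa(t-s)+t^a\kappa(s-t)$ and $\int_{\mathbb R}|\kappa(x+h)-\kappa(x)|\,dx=2h^b$. Hence the double integral is at most
$$4h^b\mu([0,T])+T^b\int_0^{T-h}|(t+h)^a-t^a|\,dt.$$
The last integral equals $|\mu([T-h,T])-\mu([0,h])|\le C(h+h^{1+a})$. This is at most $Ch^b$, because $b<1\wedge(1+a)$. □

**Proof of Lemma 2.** We omit $u$ and use the two inequalities
$$|\langle J(z),y\rangle|\le|z|^{q-1}|y|,\qquad|J_i(z)-J_i(z')|\le2^{2-q}|z_i-z_i'|^{q-1}. \tag{7}$$

Existence follows as in [16] and [1, Lemma 1]. The function $V=X-\omega$ solves the ordinary differential equation $\dot V=S(V+\omega)$, which has a unique local solution. By $\mathbf H_1$,
$$\frac1q\frac d{dt}|V|^q\le\langle J(V),S(\omega)\rangle\le|V|^{q-1}|S(\omega)|.$$
Thus $|V(t)|\le\int_0^t|S(\omega)|\,ds$. The solution is global, and $\|\Phi(\omega)\|_\infty\le C(1+\|\omega\|_\infty)^p$.

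Now put $X=\Phi(\omega)$ and $X'=\Phi(\omega')$.

(a) For $V=X-X'$, we have $\frac1q\frac d{dt}|V|^q\le-M|V|^q+|V|^{q-1}|\dot e|$. Hence $\frac d{dt}|V|\le-M|V|+|\dot e|$ almost everywhere.

(b) The function $V=X-X'-e$ is $C^1$, with $\dot V=S(X)-S(X')$. By $\mathbf H_1$, $\langle J(V+e),\dot V\rangle\le0$. So (7) gives
$$\frac1q\frac d{dt}|V|^q\le\langle J(V)-J(V+e),\dot V\rangle\le C|e|^{q-1}|\dot V|.$$
Here $|\dot V|\le C(1+\|\omega\|_\infty+\|\omega'\|_\infty)^{p^2}$, and $\int_0^T|e|^{q-1}\le C\|e\|^{q-1}$. Integrate and take the $q$-th root.

(c) Suppose that $V=\Phi(\omega)-\Phi(0)$ is positive at $t$, and let $s$ be its last zero before $t$. Since $S$ is decreasing, $V(t)\le\omega(t)-\omega(s)$. The negative case is symmetric. □

**Proof of Lemma 3.** We may assume $\operatorname{Var}\xi>0$. By Gaussian regression, $B_N=\widetilde B+\xi k$, where $\widetilde B$ is independent of $\xi$. The path $k$ is deterministic, and its only nonzero coordinate is $k^i(s)=\mathbb E[\xi B_N^i(s)]/\operatorname{Var}\xi$.

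Given $\widetilde B$, write $J_i(U(t))=F(\xi)$. Let $v$ be the integral in the statement. Lemma 2(a) and (7) give
$$|F(x)-F(x')|\le2^{2-q}\big(\varepsilon v|x-x'|/\operatorname{Var}\xi\big)^{q-1}.$$
If $\xi'$ is an independent copy of $\xi$, then
$$\mathbb EF(\xi)\xi=\tfrac12\mathbb E\big[(F(\xi)-F(\xi'))(\xi-\xi')\big].$$
The claim follows from $\mathbb E|\xi-\xi'|^q\le(2\operatorname{Var}\xi)^{q/2}$. □

**Proof of Theorem 1.** For $d=1$, (3) follows from Lemma 2(c). For $d\ge2$, let $N\ge0$ be the least integer with $2^{-N}\le\varepsilon^{1/(1-H)}$, and put $\tau=T2^{-N}$. Then
$$\varepsilon\tau^H\asymp\tau,\qquad\tau^{1-1/q}\asymp\varepsilon^\gamma\le r_\varepsilon. \tag{8}$$

*Step 1: the fine scales.* Apply Lemma 2(b) with $\omega=\varepsilon B$ and $\omega'=\varepsilon B_N$. We have $\|B_N\|_\infty\le\|B\|_\infty$, and the latter has all moments. Since $4(1-1/q)\le2$, the Cauchy–Schwarz and Jensen inequalities together with Lemma 1(b) yield
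$$\mathbb E|X_u(t)-\Phi_t(\varepsilon B_N)|^2\le C\varepsilon^2+C(\varepsilon\tau^H)^{2(1-1/q)}\le Cr_\varepsilon^2.$$
It remains to bound $U=\Phi(\varepsilon B_N)-x_u$.

*Step 2: the $q$-th moment.* By $\mathbf H_1$,
$$\frac1q\frac d{dt}\mathbb E|U|^q\le-M\,\mathbb E|U|^q+\varepsilon\sum_{i=1}^d\mathbb E\,J_i(U)\dot B_N^i. \tag{9}$$
Fix $i$. For a variable $\xi=\int h\,dB_N^i$ with $|h|\le1$, put $V(\xi)=\int_0^T|\mathbb E\,\xi\dot B_N^i(s)|\,ds$. Then $\operatorname{Var}\xi\le V(\xi)$, so Lemma 3 gives
$$|\mathbb E\,J_i(U(t))\,\xi|\le2\varepsilon^{q-1}V(\xi)^{q/2}. \tag{10}$$

Suppose first that $b\le0$. Write $\dot B_N^i=\sum_I\tau^{-1}\mathbb 1_I\,\Delta_IB^i$, the sum being over the grid intervals. By Lemma 1(a), $\sum_IV(\Delta_IB^i)\le C\tau^b$. By (10) and Hölder's inequality,
$$\int_0^T|\mathbb E\,J_i(U)\dot B_N^i|\,dt\le2\varepsilon^{q-1}(T/\tau)^{1-q/2}(C\tau^b)^{q/2}\le C\varepsilon^{q-1}\tau^{qH-1}. \tag{11}$$

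Suppose next that $b>0$. For a dyadic interval $I\subset[0,T]$ with halves $I^-$ and $I^+$, put $h_I=\mathbb 1_{I^-}-\mathbb 1_{I^+}$ and $\xi_I=\Delta_{I^-}B^i-\Delta_{I^+}B^i$. The Haar expansion is
$$\dot B_N^i=T^{-1}B^i(T)+\sum_{|I|\ge2\tau}|I|^{-1}h_I\,\xi_I.$$
Lemma 1(a) gives $V(B^i(T))\le C$. For $|I|=\ell\ge2\tau$, property (iii) gives
$$V(\xi_I)\le\int_0^T\!\!\int_{I^-}|\phi(s,t)-\phi(s,t+\ell/2)|\,dt\,ds.$$
Hence $\sum_{|I|=\ell}V(\xi_I)\le C\ell^b$, by Lemma 1(c). Arguing at each level as for (11), we obtain
$$\int_0^T|\mathbb E\,J_i(U)\dot B_N^i|\,dt\le C\varepsilon^{q-1}\Big(1+\sum_{j=0}^{N-1}(T2^{-j})^{qH-1}\Big). \tag{12}$$

Insert (11) or (12) into (9). If $qH<1$, we get $\mathbb E|U(t)|^q\le C\varepsilon^q\tau^{qH-1}\le C\varepsilon^{q\gamma}$, by (8). If $qH>1$, or if $(q,b)=(2,0)$, we get $C\varepsilon^q$. In the remaining case we get $C\varepsilon^q(1+N)$. In all cases, $\mathbb E|U(t)|\le Cr_\varepsilon$.

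*Step 3: the second moment.* By Lemmas 2(a) and 1(a), the functional $B\mapsto|U(t)|$ is Lipschitz along the Cameron–Martin space, with constant $C\varepsilon\tau^{(b\wedge0)/2}$. So (iv) gives $\operatorname{Var}|U(t)|\le C\varepsilon^2\tau^{b\wedge0}$. For $b\ge0$ this equals $C\varepsilon^2$. For $b<0$ it is at most $C\tau\le C\tau^{2(1-1/q)}$, by (8). Hence $\mathbb E|U(t)|^2\le Cr_\varepsilon^2$, which proves (3).

*Step 4: the best constant.* Let $q=2$ and $b\ge0$, with $d$ and $N$ now arbitrary. Put $O_N(t)=\varepsilon\int_0^te^{-M(t-s)}dB_N(s)$. The covariances of $\dot B_N^i$ are nonnegative, so Lemma 3 with $\xi=\dot B_N^i(t)$ gives
$$\mathbb E\,U^i(t)\dot B_N^i(t)\le\mathbb E\,O_N^i(t)\dot B_N^i(t).$$
For $O_N$ in place of $U$, relation (9) is an equality. Therefore $y=\mathbb E|U|^2-\mathbb E|O_N|^2$ satisfies $\dot y\le-2My$ and $y(0)=0$, whence $y\le0$.

Let $N\to\infty$. By Lemma 2(b), $U(t)\to X_u(t)-x_u(t)$ almost surely. Integration by parts shows that $O_N(t)\to\varepsilon\int_0^te^{-M(t-s)}dB(s)$ in $\mathbb L^2(\Omega)$. Fatou's lemma gives (4). For a Langevin drift, $X_u(t)-x_u(t)$ equals this last integral. □

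**Proof of Theorem 2.** By $\mathbf H_3$ and the definition of $\widehat\psi=\widehat\psi(X_u)$,
$$m|\widehat\psi-u|\le|x_{\widehat\psi}(T)-x_u(T)|\le2|X_u(T)-x_u(T)|+\varepsilon.$$
The first claim follows from (3).

Since $G$ is Lipschitz, $|D_h(y,u)|\le Cr_\varepsilon/h^2$. If $|y-u|>2h$, then $G_h(y-u)=0$, and $G_h(y-\widehat\psi)\ne0$ forces $|\widehat\psi-u|\ge|y-u|/2$. Chebyshev's inequality then gives
$$|D_h(y,u)|\le\frac{Cr_\varepsilon^2}{h|y-u|^2}.$$
Thus $|D_h(y,u)|$ is dominated by a function of $y-u$ whose integral is at most $C(r_\varepsilon/h+r_\varepsilon^2/h^2)$. By Young's inequality, $D_h$ has operator norm at most $1/2$ when $h\ge C_*r_\varepsilon$ and $C_*$ is large.

Since $\mathbb E\widehat f_h=G_h\star f+D_hf$, we have
$$\check f-f=(\mathrm{Id}+D_h)^{-1}\big(\widehat f_h-\mathbb E\widehat f_h+G_h\star f-f\big).$$
The integrated variance of $\widehat f_h$ is at most $\|G\|^2/(nh)$, and $\|G_h\star f-f\|\le Ch^\delta$ on the Nikol'ski class [17, Propositions 1.4 and 1.5]. The risk is therefore at most $C((nh)^{-1}+h^{2\delta})$. □

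**Proof of Lemma 4.** Put $\ell=1/(24\lambda)$, and take $\varepsilon$ so small that $w\le\ell$. Consider the finitely many intervals $I_j=[j\ell,(j+1)\ell]$ with $j\ge1$ and $(j+2)\ell\le T$. Every subinterval of $[0,T]$ of length at least $3\ell$ contains one of the sets $I_j+[0,w]$. Define
$$\Gamma_j=\int_{I_j}\chi\big(w^{-H}\Delta_{[t,t+w]}B^2\big)\,dt,\qquad\chi(x)=1\wedge(|x|-M-3)_+.$$
By (i), the variance of the argument of $\chi$ is bounded below, uniformly in $w$ and $t\in I_j$. Hence $\mathbb E\Gamma_j\ge c_2$, for some $c_2>0$ depending only on $a,b,M,T$.

A shift of $B^2$ by $k$ changes $\Gamma_j$ by at most $w^{-H}\int_{I_j}|\Delta_{[t,t+w]}k|\,dt$. Group the values of $t$ modulo $w$ and apply Lemma 1(a). The change is at most
$$Cw^{1-H+(b\wedge0)/2}\|k\|_{\rm CM}=Cw^{(1-H)\wedge\frac12}\|k\|_{\rm CM}\le Cw^{(1-H)/2}\|k\|_{\rm CM}\le C\varepsilon^{1/2}\|k\|_{\rm CM}.$$
By (iv) and (i), outside an event of probability $Ce^{-c/\varepsilon}$ we have $\Gamma_j\ge c_2/2$ for all $j$, and $\varepsilon\operatorname{osc}B^2\le1$.

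Assume these inequalities. Lemma 2(c) gives $|Z|\le1$, so the drift of $Z$ is bounded by $M+1$. If $|Z(t)|\le w$ and $|Z(t+w)|\le w$, then
$$|\Delta_{[t,t+w]}B^2|\le(M+3)w/\varepsilon\le(M+3)w^H,$$
and the integrand of $\Gamma_j$ vanishes at $t$. Consequently, $\{t\in I_j+[0,w]:|Z(t)|>w\}$ has measure at least $\Gamma_j/2\ge c_2/4$. We may take $c_0=\frac14c_2\tanh^2(1)$. □

**Proof of Lemma 5.** Since $|g(y,u)|\le\lambda(3+|y|)$, condition $\mathbf H_2$ holds with $p=1$.

For $\mathbf H_1$, note that $\partial_yg\le-\lambda$, because $\sigma\ge u$ and $\theta$ is nondecreasing. Put $y=z-z'$ and $D=|\tanh(z_2/w)-\tanh(z_2'/w)|$. Then $|y_2|\ge wD$, and $\frac12|\tanh^2(z_2/w)-\tanh^2(z_2'/w)|\le D$. Thus
$$\langle J(y),S^*(z,u)-S^*(z',u)\rangle\le-\lambda|y_1|^q+\rho D|y_1|^{q-1}-|y_2|^{q-1}D-M\sum_{i\ge2}|y_i|^q.$$
Since $\rho^q=w^{q-1}$, we have
$$\rho D|y_1|^{q-1}\le|y_1|^q+\rho^qD^q\le|y_1|^q+|y_2|^{q-1}D.$$
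As $\lambda\ge M+1$, condition $\mathbf H_1$ follows.

The noiseless solution is $x_u=(y_u,0,\dots,0)$, where $\dot y_u=g(y_u,u)$. We have $g\ge\lambda$ for $y\le\sigma-5\eta$, and $g\ge\lambda(u-y)\ge\lambda\eta$ for $y\le\sigma-2\eta$. Since $\sigma-5\eta\le1$, the solution is in $[\sigma-2\eta,\infty)$ by time $1/\lambda+3/\lambda\le T/4$. It cannot leave this half-line, on which $\dot y_u=\lambda(u-y_u)$.

Next, $g(y,u)$ is nondecreasing in $u$. Indeed, $\zeta_+$ is nondecreasing in $u$, because $\sigma$ is nondecreasing and $\eta$ is nonincreasing. Also, $(1-\theta)u+\theta\sigma$ is nondecreasing in each of $u$, $\sigma$ and $\theta\in[0,1]$ when $\sigma\ge u$.

For $u>v$, the comparison principle now gives $y_u(T/4)\ge y_v(T/4)$. Solving the linear equations on $[T/4,T]$, we obtain
$$y_u(T)-y_v(T)\ge(1-e^{-3\lambda T/4})(u-v)\ge(u-v)/2.\qquad\square$$

**Proof of Lemma 6.** For $u\in A_k$, the coordinate $X_u^2$ is the process $Z$ of Lemma 4 with $w=2^{-k}$, and $\eta=\eta_k\asymp\varepsilon^\gamma$. Let $\Omega_\varepsilon$ be the intersection of the event in Lemma 4 with $\{\varepsilon\operatorname{osc}B^1\le\eta/2\}$. Then
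$$\pi_\varepsilon\le Ce^{-c/\varepsilon}+Ce^{-c\eta^2/\varepsilon^2},$$
which gives the stated bound.

We have $X_u^1(0)=0<\sigma-4\eta$, since $\sigma\ge1/2$ and $\eta\le1/16$. Suppose that, on $\Omega_\varepsilon$, the coordinate $X_u^1$ first reaches $\sigma-3\eta$ at a time $t\le T$. Let $s$ be its last visit to $\sigma-4\eta$ before $t$. On $[s,t]$ we have $3\le\zeta\le4$, so $g=\lambda(\sigma-X_u^1)\le4\lambda\eta$. Therefore
$$\eta\le4\lambda\eta(t-s)-\frac\rho2\int_s^t\tanh^2(Z/w)\,dv+\frac\eta2.$$
This forces $t-s\ge1/(8\lambda)$, so the integral is at least $c_0$. It follows that
$$\tfrac12c_0\rho\le4\lambda T\eta\le\tfrac49c_0\rho,$$
which is a contradiction.

If $u,v\in C_{kj}$, then $S^*(\cdot,u)$ and $S^*(\cdot,v)$ coincide on $\{z_1\le\sigma-3\eta\}$. On $\Omega_\varepsilon$, the path $X_u$ therefore solves the equation for $X_v$. By uniqueness, $X_u=X_v$. □

**Proof of Theorem 3.** The hypotheses were checked in Lemma 5. Take $k$ as in Lemma 6. For small $\varepsilon$, we have $\pi_\varepsilon\le1/2$ and
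$$k\asymp\log(1/\varepsilon),\qquad\eta_k\asymp\varepsilon^\gamma,\qquad K_k\eta_k\asymp|A_k|\asymp k^{-2}.$$

(a) By Lemmas 5 and 6, $|X_u(T)-x_u(T)|\ge\eta_k$ on $\Omega_\varepsilon$ for every $u\in A_k$. This proves the first claim. Integrating over $u\in A_k$ proves the second.

(b) Let $u,v$ be the endpoints of a cell $C_{kj}$. On $\Omega_\varepsilon$ we have $\widetilde\psi(X_u)=\widetilde\psi(X_v)$. On this event the two squared errors add up to at least $(u-v)^2/2=\eta_k^2/32$.

(c) Let $f_0$ be the density proportional to $(u(1-u))^{l+2}$ on $(0,1)$. It is $C^{l+1}$ on $\mathbb R$ with compact support, so $f_0\in\mathcal F(\delta,R_0/2)$ for some $R_0=R_0(\delta)$. Fix $\varphi\in C_c^\infty(\frac12,\frac34)$ with $\int\varphi=0$ and $\|\varphi\|=1$. Given $K$ non-overlapping intervals $[u_j,u_j+h]$ and $\alpha\in\{0,1\}^K$, put
$$\varphi_\alpha(u)=c_3\frac{h^\delta}{\sqrt{Kh}}\sum_{j=1}^K\alpha_j\,\varphi\Big(\frac{u-u_j}h\Big).$$
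Then $\|\varphi_\alpha^{(i)}\|\le c_3h^{\delta-i}\|\varphi^{(i)}\|$ for every $i$. For small $c_3$, it follows that
$$\|\varphi_\alpha^{(l)}(\cdot+t)-\varphi_\alpha^{(l)}\|\le Cc_3h^{\delta-l}\big(1\wedge|t|/h\big)\le\tfrac12R_0|t|^{\delta-l}.$$
So $f_0+\varphi_\alpha\in\mathcal F(\delta,R)$ whenever this function is nonnegative.

First take the intervals $[u_{kj},u_{kj}+\eta_k]$ and $\alpha=(1,\dots,1)$. We have $\|\varphi_\alpha\|_\infty\le Ck\eta_k^\delta$, while $f_0\ge ck^{-(l+2)}$ on $A_k$. Hence $f_1=f_0+\varphi_\alpha$ is nonnegative for small $\varepsilon$, and $\|f_1-f_0\|=c_3\eta_k^\delta$.

Let $P_u$ be the law of $X_u$, and pick $v_j\in C_{kj}$. The function $\varphi_\alpha$ is supported in the cells and has integral zero on each of them. The laws of one subject under $f_1$ and $f_0$ therefore differ by
$$\sum_j\int_{C_{kj}}\varphi_\alpha(u)\,(P_u-P_{v_j})\,du.$$
By Lemma 6, their total variation distance is at most $\pi_\varepsilon\int|f_1-f_0|\le2\pi_\varepsilon$. For $n$ subjects it is at most $2n\pi_\varepsilon$. This is below $1/2$ when $\log n\le\varepsilon^{-(1-\gamma)/2}$ and $\varepsilon$ is small. Le Cam's two-point inequality then bounds the maximal risk below by $\|f_1-f_0\|^2/16\ge c\varepsilon^{2\gamma\delta}$.

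For the other term we use the classical argument. The paths are obtained from the effects by independent randomization, so we may assume that the effects are observed. Divide $[\frac14,\frac34]$ into $K=\lceil n^{1/(2\delta+1)}\rceil$ intervals of length $h=1/(2K)$. For small $c_3$, all the functions $f_0+\varphi_\alpha$ are at least $f_0/2$. Two of them that differ in one coordinate of $\alpha$ have squared distance $2c_3^2h^{2\delta+1}$ and $\chi^2$ divergence at most $C/n$. Assouad's lemma [17, Theorem 2.12] gives the lower bound $cKh^{2\delta+1}\ge c'n^{-2\delta/(2\delta+1)}$. Combining the two lower bounds proves (c). □

## REFERENCES

1. H. Ennaji, H. El Maroufy, and M. El Omari. Kernel density estimation for random effects models driven by weighted fractional Brownian motion. *Statistics, Optimization and Information Computing*, 16:6120–6142, 2026.
2. F. Comte, V. Genon-Catalot, and A. Samson. Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Processes and their Applications*, 123(7):2522–2551, 2013.
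3. C. Dion. Nonparametric estimation in a mixed-effect Ornstein–Uhlenbeck model. *Metrika*, 79(8):919–951, 2016.
4. M. El Omari, H. El Maroufy, and C. Fuchs. Non parametric estimation for fractional diffusion processes with random effects. *Statistics*, 53(4):753–769, 2019.
5. N. Chebli, H. Fathallah, and Y. Slaoui. Random effects estimation in a fractional diffusion model based on continuous observations. arXiv:2409.04331, 2024.
6. M. El Omari and H. El Maroufy. Nonparametric estimation for small fractional diffusion processes with random effects. *Stochastic Analysis and Applications*, 38(6):1084–1101, 2020.
7. A. Davydov, S. Jafarpour, and F. Bullo. Non-Euclidean contraction theory for robust nonlinear stability. arXiv:2103.12263, 2021.
8. Q.-C. Pham, N. Tabareau, and J.-J. Slotine. A contraction theory approach to stochastic incremental stability. *IEEE Transactions on Automatic Control*, 54(4):816–820, 2009. Extended version: arXiv:0704.0926.
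9. Z. Aminzare. Stochastic logarithmic Lipschitz constants: a tool to analyze contractivity of stochastic differential equations. arXiv:2111.03155, 2021.
10. A. Sharifnassab and S. J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746, 2019.
11. P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361:57–265, 2002.
12. P. Gassiat and Ł. Mądry. Zero noise limit for singular ODE regularized by fractional noise. arXiv:2401.09970, 2024.
13. P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 75(4):661–671, 1988.
14. T. Bojdecki, L. Gorostiza, and A. Talarczyk. Some extensions of fractional Brownian motion and sub-fractional Brownian motion related to particle systems. *Electronic Communications in Probability*, 12:161–172, 2007.
15. V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
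16. M. J. Garrido-Atienza, P. E. Kloeden, and A. Neuenkirch. Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion. *Applied Mathematics and Optimization*, 60(2):151–172, 2009.
17. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
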